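# A Short Convergence Proof for Attention boosted Individualized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yang, Cao and Feng on Attention boosted Individualized Regression states that alternating minimization recovers both coefficient matrices at a geometric rate, up to a statistical error. This paper derives the theorem from a single residual inequality, which controls the ridge update, the least squares update and the spectral initialization. The proof is self-contained and inverts no matrix. It gives the contraction factors of the original statement, which are smaller than those reached in the original proof, and it allows $3\delta_2$ to be replaced by $\delta_2$ throughout. We also make explicit the two error terms that the original statement leaves unspecified. One of them must account for the ridge bias, since the statement is false otherwise.

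## 1 Introduction

Individualized regression gives each observation its own coefficients. Yang, Cao and Feng [9] generate these coefficients from the relations among the patches of a matrix-valued input, in a manner close to self-attention. With linear attention, the individualized part of their model is bilinear in two unknown matrices, and they fit it by alternating minimization. Their main result [9, Theorem 5.2] bounds the error of every iterate under a restricted isometry property (RIP). Later work [7] studied a diagonalized attention model, without analyzing its optimization.

The closest earlier results concern low-rank matrix sensing. Jain, Netrapalli and Sanghavi [4] analyzed noiseless alternating minimization as a perturbed power method, by solving the normal equations and bounding an inverse Gram matrix. Lee, Wu and Bresler [6] allowed noise and sparsity, and controlled each new angle by the tangent and secant of the previous one; see also the account in [3]. Lee and Stöger [5] left the normal equation unsolved and applied the RIP to its residual. Theirs is the shortest one-step argument we know. It concerns noiseless, unpenalized updates, so it does not give the theorem of [9].

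The proof in [9] takes the Gram matrix route. It uses four lemmas and an intermediate theorem, and it splits the two updates into six error terms. It ends with contraction factors containing the initial error $\mu_0$, whereas the theorem claims $\mu_0/2$.

This paper takes the residual idea of [5] and makes it carry the whole theorem. We bound the residual at an arbitrary pair of factors. At a minimizer, this bound handles both updates, including noise and penalty. When one factor is zero, the same bound shows that the hypotheses already force the spectral initialization to lie within $45^\circ$ of the truth. That observation gives the factor $\mu_0/2$, and what remains is a scalar recursion.

## 2 Attention boosted individualized regression

Let $X_i\in\mathbb R^{p\times k}$ hold the $p$ vectorized patches of the $i$-th input. The model analyzed in [9] is

$$y_i=\langle X_i,\,X_iW^\top X_i^\top D\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

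where $W\in\mathbb R^{k\times k}$ has $\|W\|_F=1$ and $D\in\mathbb R^{p\times k}$ is nonzero. With $w=\mathrm{vec}(W)$, $d=\mathrm{vec}(D)$ and $Z_i=(X_i^\top X_i)\otimes X_i^\top$, it becomes

$$y_i=w^\top Z_i\,d+\varepsilon_i,\qquad \|w\|=1,\quad d\neq0.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm. We work with (2) for arbitrary matrices $Z_i\in\mathbb R^{q_1\times q_2}$ and arbitrary real noise, so that (1) is a special case.

## 3 Computation

Fix a penalty $\lambda\ge0$, called $\lambda_2$ in [9]. The algorithm of [9] starts from a unit top left singular vector $\widehat w^{(0)}$ of

$$M=\frac1n\sum_{i=1}^n y_iZ_i .$$

For $t\ge1$ it computes

$$\widehat d^{(t)}=\operatorname*{argmin}_x\ \frac1n\sum_{i=1}^n\big(y_i-\widehat w^{(t-1)\top}Z_ix\big)^2+\lambda\|x\|^2,\tag{3}$$

$$\widetilde w^{(t)}=\operatorname*{argmin}_z\ \frac1n\sum_{i=1}^n\big(y_i-z^\top Z_i\widehat d^{(t)}\big)^2,\qquad \widehat w^{(t)}=\frac{\widetilde w^{(t)}}{\|\widetilde w^{(t)}\|}.\tag{4}$$

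In model (1), these vectors are the vectorized estimates $\widehat D^{(t)}$ and $\widehat W^{(t)}$.

## 4 Theoretical analysis

The only assumption on the design is the rank-two RIP of [8]. We write $\delta$ for its constant $\delta_2$.

**Condition 4.1** (Restricted Isometry Property). There is $\delta\in(0,1)$ such that every $E\in\mathbb R^{q_1\times q_2}$ of rank at most two satisfies

$$(1-\delta)\|E\|_F^2\le\frac1n\sum_{i=1}^n\langle Z_i,E\rangle^2\le(1+\delta)\|E\|_F^2 .$$

For $v\ne0$, we measure the error of an estimate $x$ by

$$\mathrm{dist}(x,v)=\min_{a\in\mathbb R}\frac{\|v-ax\|}{\|v\|}.$$

For $x\neq0$ this is the sine of the angle between $x$ and $v$, as in [9]. For $x=0$ it equals $1$. The noise enters through

$$\eta=\frac1{\|d\|}\Big\|\frac1n\sum_{i=1}^n\varepsilon_iZ_i\Big\|_{\mathrm{op}} .$$

**Theorem 4.2.** *Assume (2) and Condition 4.1, and let $\mu_0=\mathrm{dist}(\widehat w^{(0)},w)$. Take any numbers*

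$$\kappa_1\ge\frac{\mu_0}2+\frac{\delta}{1-\delta},\qquad \kappa_2\ge\frac{\mu_0}2+\frac{\delta+\lambda}{1-\delta+\lambda},\qquad \tau_1\ge\frac{\eta}{1-\delta},\qquad \tau_2\ge\frac{\eta+\delta\lambda}{1-\delta+\lambda}.\tag{5}$$

*If $\kappa_j<1$ and $\kappa_j\mu_0+\tau_j\le\mu_0$ for $j=1,2$, then the iterates of Section 3 are well defined, and for all $t\ge1$,*

$$\mathrm{dist}(\widehat w^{(t)},w)\le(\kappa_1\kappa_2)^t\mu_0+\frac{\kappa_1\tau_2+\tau_1}{1-\kappa_1\kappa_2},\tag{6}$$

$$\mathrm{dist}(\widehat d^{(t)},d)\le\kappa_1^{t-1}\kappa_2^t\mu_0+\frac{\kappa_2\tau_1+\tau_2}{1-\kappa_1\kappa_2}.\tag{7}$$

The proof is in Appendix B. Theorem 5.2 of [9] is the case

$$\kappa_1=\frac{\mu_0}2+\frac{3\delta}{1-3\delta},\qquad \kappa_2=\frac{\mu_0}2+\frac{3\delta+\lambda}{1-3\delta+\lambda},\tag{8}$$

where $\delta<1/3$ is implicit. These values satisfy (5), and the remaining hypotheses and both conclusions are the same.

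**Remark 4.3** (The error terms). The statement in [9] describes $\tau_1,\tau_2$ only as "noise related terms". Its appendix uses

$$\tau_1=\frac{\eta}{1-3\delta},\qquad \tau_2=\frac{\|\varepsilon\|}{1-3\delta+\lambda},$$

where we take the supremum defining $\tau_1$ over all directions and restore the factor $1/n$ of Condition 4.1. This $\tau_1$ always satisfies (5), and this $\tau_2$ does whenever $\|\varepsilon\|\ge\eta+\delta\lambda$. The Cauchy–Schwarz inequality and Condition 4.1 give $\eta\le\sqrt{2/n}\,\|\varepsilon\|/\|d\|$, so it suffices that $n\|d\|^2\ge8$ and $\|\varepsilon\|\ge2\delta\lambda$.

Some allowance for the ridge bias is unavoidable. Example A.1 shows that, for $\lambda>0$, the original statement is false under every definition of $\tau_1,\tau_2$ that vanishes with the noise.

## 5 Discussion

The convergence theorem of [9] follows from one application of the RIP and elementary consequences of it. The argument also widens the range of the isometry constant. The requirement $\kappa_1<1$ forces $\delta<1/6$ under (8), but only $\delta<1/2$ under (5).

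The theorem itself has two limitations. First, the factor $\mu_0/2$ is not valid for a completely arbitrary starting point (Example A.2). Besides the prescribed spectral start, our proof covers every start within $45^\circ$. With the larger factors of the appendix of [9], it covers every start that meets the hypotheses (Remark B.4).

Second, the Kronecker design of model (1) never satisfies Condition 4.1 when $k\ge2$ (Example A.3). Our proof makes no use of this degeneracy. It applies to all designs, including Gaussian ones, for which the condition holds with high probability once $n$ is large enough [8]. An informative guarantee for the Kronecker design will need a different assumption.

# Appendix

## A Examples

These examples concern the scope of the theorem and are not used in its proof.

**Example A.1** (The ridge bias). In model (1), take $k=1$, $p=n=2$, $W=1$, $D=(1,0)^\top$ and $\varepsilon=0$. Let $\lambda>0$ and $0<\delta<1/6$. Since $Z_i=\|X_i\|^2X_i^\top$ can be any row vector, we may choose

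$$Z_1=\sqrt{1+\delta}\,(1,1),\qquad Z_2=\sqrt{1-\delta}\,(1,-1),\qquad G=\frac12\sum_i Z_i^\top Z_i=\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}.$$

Condition 4.1 holds, $\mu_0=0$, and the factors (8) are below $1$. With $\tau_1=\tau_2=0$, the statement in [9] would give $\mathrm{dist}(\widehat d^{(t)},d)=0$. However,

$$\widehat d^{(t)}=\pm(G+\lambda I)^{-1}Gd\ \propto\ (1+\lambda-\delta^2,\ \delta\lambda)^\top$$

for every $t\ge1$. The error is positive, and its ratio to the term $\delta\lambda/(1-\delta+\lambda)$ in (5) tends to $1$ as $\delta\to0$. The bias is lost in inequality (50) of [9].

**Example A.2** (An arbitrary start). Let $q_1\ge2$ and $n=q_1q_2$, and let the $Z_i$ be $\sqrt n$ times the standard basis matrices. This design is an exact isometry, so Condition 4.1 holds with $\delta=0.01$. Take $\varepsilon=0$ and $\lambda=\tau_1=\tau_2=0$, and replace the spectral start by a unit vector orthogonal to $w$. The factors (8) satisfy all the numerical hypotheses, yet $\widehat d^{(1)}=0$.

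**Example A.3** (The Kronecker design). For $k\ge2$, let $J=e_1e_2^\top-e_2e_1^\top\in\mathbb R^{k\times k}$ and let $B\in\mathbb R^{k\times p}$ have rank one. Then $J\otimes B$ has rank two. Since $X_i^\top X_i$ is symmetric,

$$\big\langle (X_i^\top X_i)\otimes X_i^\top,\ J\otimes B\big\rangle=\langle X_i^\top X_i,J\rangle\,\langle X_i^\top,B\rangle=0$$

for every $i$, so Condition 4.1 fails.

## B Proofs

Dividing $y$, $\varepsilon$ and $d$ by $\|d\|$ only rescales $\widehat d^{(t)}$, and leaves $\widehat w^{(t)}$, $\eta$ and all distances unchanged. We therefore assume $\|d\|=1$. Put

$$\varphi(s)=\frac{\delta s+\eta}{1-\delta}.$$

### B.1 Useful lemmas

The first lemma is the residual inequality. It combines the rearrangement used in [5] with the standard polarization argument for the RIP (see, for example, [1]).

**Lemma B.1.** *For a unit vector $u$ and any $x$, let $g(u,x)=\frac1n\sum_i(y_i-u^\top Z_ix)Z_i^\top u$. Then*

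$$\big\|g(u,x)+x-\langle u,w\rangle d\big\|\le\delta\,\|wd^\top-ux^\top\|_F+\eta .$$

*Proof.* Fix a unit vector $h$, and put $E=wd^\top-ux^\top$ and $F=uh^\top$. By (2),

$$\big\langle g(u,x)+x-\langle u,w\rangle d,\ h\big\rangle=\Delta(E,F)+\frac1n\sum_i\varepsilon_i\,u^\top Z_ih,$$

where $\Delta(E,F)=\frac1n\sum_i\langle Z_i,E\rangle\langle Z_i,F\rangle-\langle E,F\rangle$. The noise term is at most $\eta$.

To show $\Delta(E,F)\le\delta\|E\|_F$, we may assume $E\ne0$ and rescale it so that $\|E\|_F=1=\|F\|_F$. The columns of $E\pm F$ lie in $\mathrm{span}(u,w)$, so Condition 4.1 gives

$$4\Delta(E,F)=\Delta(E+F,E+F)-\Delta(E-F,E-F)\le\delta\big(\|E+F\|_F^2+\|E-F\|_F^2\big)=4\delta .$$

Maximizing over $h$ proves the lemma. □

At a minimizer, Lemma B.1 bounds an update. For $\eta=\lambda=0$, the computation below reduces to the estimate in [5].

**Lemma B.2.** *Let $u$ be a unit vector with $s=\mathrm{dist}(u,w)<1$, and let $\lambda\ge0$. Then $\frac1n\sum_i(y_i-u^\top Z_ix)^2+\lambda\|x\|^2$ has a unique minimizer $x$, and*

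$$\mathrm{dist}(x,d)\le\frac{\varphi(s)}{\sqrt{1-s^2}}+\frac{\delta\lambda}{1-\delta+\lambda}.$$

*Proof.* By Condition 4.1 the objective is a strictly convex quadratic, and its minimizer satisfies $g(u,x)=\lambda x$. Put $c=\langle u,w\rangle$ and $r=\|(1+\lambda)x-cd\|$. We have

$$wd^\top-ux^\top=(w-cu)d^\top+u(cd-x)^\top,\qquad \|w-cu\|=s,\qquad \|cd-x\|\le\frac{\lambda|c|+r}{1+\lambda}.$$

Lemma B.1 therefore gives $r\le\delta s+\eta+\delta(\lambda|c|+r)/(1+\lambda)$. Solving for $r$,

$$r\le\frac{(1+\lambda)(\delta s+\eta)+\delta\lambda|c|}{1-\delta+\lambda}\le\varphi(s)+\frac{\delta\lambda|c|}{1-\delta+\lambda}.$$

Finally, $|c|=\sqrt{1-s^2}$, and taking $a=(1+\lambda)/c$ in the definition of the distance gives $\mathrm{dist}(x,d)\le r/|c|$. □

At $x=0$, Lemma B.1 bounds the initialization. The resulting $45^\circ$ bound is a rank-one analogue of a classical fact about symmetric matrices [2].

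**Lemma B.3.** *If $\delta+\eta<1/2$, then $\mu_0^2<1/2$.*

*Proof.* Assume $s=\mu_0>0$, and write $w=cu+sv$ with $u=\widehat w^{(0)}$ and $v\perp u$ a unit vector. The unit vector $w'=su-cv$ is orthogonal to $w$. Since $g(\cdot,0)=M^\top(\cdot)$, Lemma B.1 gives $\|M^\top w-d\|<1/2$ and $\|M^\top w'\|<1/2$. Also $M^\top u\perp M^\top v$, because $u$ is an eigenvector of $MM^\top$. Hence

$$0<\|M^\top w\|^2-\|M^\top w'\|^2=(c^2-s^2)\big(\|M^\top u\|^2-\|M^\top v\|^2\big).$$

The last factor is nonnegative because $u$ is a top singular vector. Thus $s^2<c^2=1-s^2$. □

### B.2 Proof of Theorem 4.2

*Initialization.* By (5), the hypotheses for $j=1$ give $\delta<1/2$ and

$$\varphi(\mu_0)\le\mu_0-\frac{\mu_0^2}2\le\frac12.\tag{9}$$

Rearranging the first inequality and maximizing over $\mu_0$,

$$\eta\le(1-2\delta)\mu_0-\frac{(1-\delta)\mu_0^2}2\le\frac{(1-2\delta)^2}{2(1-\delta)}<\frac12-\delta .$$

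So $\mu_0^2<1/2$ by Lemma B.3.

*One update.* Let $m_*=\eta/(1-2\delta)$ be the fixed point of $\varphi$. Since $\varphi$ is affine with slope in $(0,1)$, inequality (9) gives $m_*\le\mu_0$. Every $m\in[m_*,\mu_0]$ satisfies

$$m_*\le\varphi(m)\le\min\{m,\tfrac12\},\qquad \frac1{\sqrt{1-m^2}}\le1+m^2.\tag{10}$$

The last inequality holds because $(1-z)(1+z)^2=1+z(1-z-z^2)\ge1$ for $0\le z\le1/2$.

Suppose that $\mathrm{dist}(\widehat w^{(t-1)},w)\le m$ for some $m\in[m_*,\mu_0]$. By Lemma B.2, (10) and (5),

$$\begin{aligned}
\mathrm{dist}(\widehat d^{(t)},d)&\le\frac{m^2}2+\varphi(m)+\frac{\delta\lambda}{1-\delta+\lambda}\\
&=\frac{m^2}2+\frac{\delta m+\eta+\lambda\varphi(m)+\delta\lambda}{1-\delta+\lambda}\ \le\ \kappa_2m+\tau_2 .
\end{aligned}$$

The new bound $\kappa_2m+\tau_2$ again lies in $[m_*,\mu_0]$. Indeed, it is at least $\varphi(m)\ge m_*$ by the display, and at most $\kappa_2\mu_0+\tau_2\le\mu_0$. In particular it is below $1$, so $\widehat d^{(t)}\neq0$.

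Transposing every $Z_i$ exchanges $w$ and $d$ and preserves Condition 4.1 and $\eta$. Normalizing $\widehat d^{(t)}$ in (4) only rescales $\widetilde w^{(t)}$. The same argument with $\lambda=0$ therefore applies to (4). If $\mathrm{dist}(\widehat d^{(t)},d)\le m$ for some $m\in[m_*,\mu_0]$, then $\widetilde w^{(t)}\ne0$ and

$$\mathrm{dist}(\widehat w^{(t)},w)\le\kappa_1m+\tau_1\in[m_*,\mu_0].$$

*Iteration.* Define $a_0=\mu_0$, $b_t=\kappa_2a_{t-1}+\tau_2$ and $a_t=\kappa_1b_t+\tau_1$. By induction, these numbers lie in $[m_*,\mu_0]$ and satisfy $\mathrm{dist}(\widehat w^{(t)},w)\le a_t$ and $\mathrm{dist}(\widehat d^{(t)},d)\le b_t$. Summing a geometric series gives, for $t\ge0$,

$$a_t\le(\kappa_1\kappa_2)^t\mu_0+\frac{\kappa_1\tau_2+\tau_1}{1-\kappa_1\kappa_2},$$

which is (6). Substituting this bound into $b_t=\kappa_2a_{t-1}+\tau_2$ gives (7). □
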